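# A Dichotomy for Translation-Invariant Timing Constraints in Discrete-Time TPTL and MTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree-shaped tableau of Geatti, Gigante, Montanari, and Reynolds for Timed Propositional Temporal Logic (TPTL) advances time by means of an abstract *temporal shift operator*. In this paper, we ask which further timing constraints admit such an operator, and whether a constraint that admits none can still give a decidable logic. We answer both questions for every translation-invariant relation $R$ on timestamps, of any arity, over infinite sequences with natural-number timestamps. If $R$ is a Boolean combination of difference bounds and congruences, then TPTL with $R$ has a temporal shift operator and its satisfiability problem is in EXPSPACE. Otherwise, it has no such operator and satisfiability is $\Sigma^1_1$-hard, already with one clock when $R$ is binary. We then find the same boundary in Metric Temporal Logic. Adding *until* operators for a set $D$ of delays and for its complement preserves decidability if and only if $D$ is ultimately periodic. For all other $D$, satisfiability is $\Pi^0_1$-hard, and it is $\Sigma^1_1$-hard if the corresponding *since* operators are added too.

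## 1 Introduction

Timed Propositional Temporal Logic (TPTL) [2] extends LTL with variables that store timestamps. Two kinds of comparison between variables are allowed, namely difference bounds $x\le y+c$ and congruences $x\equiv_m y+c$. With these, satisfiability over discrete time is EXPSPACE-complete. Many other comparisons make sense. One may require a delay to be a power of two, or to be of the form $\lfloor n\sqrt2\rfloor$, or to be no longer than the previous delay. Like the two built-in kinds, these constraints are *translation invariant*: they do not depend on the origin of time.

Geatti, Gigante, Montanari, and Reynolds [10] give tableau systems for TPTL and for its bounded variant with past, TPTL$_b$+P [6]. The systems share a skeleton that is parametric in a *temporal shift operator*, which rewrites a formula to account for elapsed time and has only finitely many results on each formula. This design suggests plugging in new constraints. Which ones have a temporal shift? And is the shift needed only by the tableau method, or is it necessary for decidability?

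Alur and Henzinger [2] showed that particular arithmetical extensions of TPTL, such as multiplication by 2, are highly undecidable. The general results we know of concern much stronger logics. Milchior [11] proved that first-order logic over words becomes undecidable with any non-regular Presburger predicate. Bès [3] proved that weak monadic second-order logic becomes undecidable with any new relation on the cardinalities of finite sets. Zetzsche, Kuske, and Lohrey [14] showed that a Boolean-closed full trio with a non-regular language contains the arithmetical hierarchy, and Bojańczyk et al. [4] gave an analogue for $\omega$-languages with a neutral letter. The last three results compare two quantities by padding both in the same way, using set quantifiers, transductions, or the neutral letter. TPTL has none of these tools, and it cannot return to a position that it has left. In Metric Temporal Logic (MTL) [1], moreover, each temporal operator measures a single delay, which is not available to its subformulae.

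In this paper, we show that (i) for every translation-invariant relation $R$, TPTL with $R$ is decidable if and only if it has a temporal shift operator, if and only if $R$ is a Boolean combination of the built-in constraints, and (ii) in all other cases it is $\Sigma^1_1$-hard, using only as many variables as $R$ has arguments. Furthermore, (iii) future-only MTL with until operators for a set $D\subseteq\mathbb N$ and for its complement is undecidable whenever $D$ is not ultimately periodic, and (iv) it is $\Sigma^1_1$-hard with the corresponding past operators. No assumption of definability, density, or computability is made on $R$ or $D$.

The proof of (ii) takes from [3, 14] the idea of identifying a number by the continuations that distinguish it from other numbers. What is added is a way to update such numbers while only moving forwards. The proof of (iii) and (iv) is different. It copies the length of one interval to a later one by evaluating the *longest previous factor* function of $D$ twice, on the two sides of the gap between them.

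Section 2 defines the logics, and Section 3 describes two encodings of counter automata. Section 4 proves them sound and complete and derives the results. Section 5 lists what remains open.

## 2 TPTL and MTL with additional constraints

TPTL formulae are given by

$$\phi := p \mid \neg\phi \mid \phi\lor\phi \mid x.\phi \mid x\le y+c \mid x\equiv_m y+c \mid \mathsf X\phi \mid \phi\,\mathsf U\,\phi ,$$

where $p$ is a proposition letter, $x,y$ are variables, $c\in\mathbb Z$, and $m\ge1$. The usual shorthands are used. As in the tableau of [10], absolute constraints $x\le c$ are left out.

A *timed state sequence* $\rho=(\sigma,\tau)$ consists of sets of letters $\sigma_0,\sigma_1,\dots$ and of an unbounded non-decreasing sequence of natural numbers $\tau_0,\tau_1,\dots$. We write $\rho\models^i_\xi\phi$ if $\phi$ holds at position $i$ under the environment $\xi$, which maps variables to integers. The quantifier in $x.\phi$ sets $x$ to $\tau_i$. The formula $\phi_1\,\mathsf U\,\phi_2$ holds at $i$ if $\phi_2$ holds at some $i'\ge i$ and $\phi_1$ holds throughout $[i,i')$. A closed formula is *satisfiable* if it holds at position 0 of some $\rho$.

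**Definition 1 (Constraints).** A relation $R\subseteq\mathbb Z^k$, with $k\ge2$, is *translation invariant* if $R+(1,\dots,1)=R$. It is *standard* if it is defined by a Boolean combination of constraints $x\le y+c$ and $x\equiv_m y+c$. The logic TPTL[$R$] extends TPTL with atoms $R(x_1,\dots,x_k)$, whose variables need not be distinct.

**Definition 2 (Temporal shift, after [10]).** A *temporal shift operator* for TPTL[$R$] maps each closed formula $x.\psi$ and each $\delta\in\mathbb N$ to a closed formula $x.\psi^\delta$ of the same logic, in such a way that:

1. $\rho\models^i_\xi x.\psi^\delta$ if and only if $\rho\models^i_{\xi[x\leftarrow\tau_i-\delta]}\psi$, for all $\rho$, $i$, and $\xi$;
2. for each $x.\psi$, the set $\{x.\psi^\delta \mid \delta\in\mathbb N\}$ is finite.

Negative shifts are not needed in a future-only logic. In [10], the sequence of shifts is required to be eventually constant. We require only finiteness, because the shifts of $x.y.(x\equiv_2y)$ alternate between true and false.

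For $E\subseteq\mathbb N$, define the following operators:

- $\mathsf X_E\phi$ holds at $i$ if $\tau_{i+1}-\tau_i\in E$ and $\phi$ holds at $i+1$;
- $\phi_1\,\mathsf U_E\,\phi_2$ holds at $i$ if $\phi_2$ holds at some $i'\ge i$ with $\tau_{i'}-\tau_i\in E$, and $\phi_1$ holds throughout $[i,i')$;
- $\phi_1\,\mathsf S_E\,\phi_2$ holds at $i$ if $\phi_2$ holds at some $i'\le i$ with $\tau_i-\tau_{i'}\in E$, and $\phi_1$ holds throughout $(i',i]$.

Let $D\subseteq\mathbb N$ and $\overline D=\mathbb N\setminus D$. The logic MTL[$D$] extends LTL with $\mathsf X_I$ and $\mathsf U_I$, for intervals $I$, and with $\mathsf U_D$ and $\mathsf U_{\overline D}$. The logic MTL+P[$D$] also has $\mathsf S_I$, $\mathsf S_D$, and $\mathsf S_{\overline D}$. The set $D$ is *ultimately periodic* if there is $\lambda\ge1$ such that $n\in D\Leftrightarrow n+\lambda\in D$ for all large enough $n$.

## 3 The encodings for TPTL[R] and MTL[D]

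Both lower bounds are reductions from counter automata. We first describe the part that they share, and then the way each logic stores the counters.

### 3.1 The common skeleton

A *counter automaton* $\mathcal A$ has finitely many states, counters, and transitions, an initial state, and a set of accepting states. Each transition $e$ carries one instruction $\mathit{inc}_h$, $\mathit{dec}_h$, or $\mathit{ifz}_h$, where $h$ is a counter. Its *effect* $\mathrm{eff}(e)$ is the vector with, respectively, $1$, $-1$, or $0$ in coordinate $h$, and $0$ elsewhere. A valuation $\nu$ of the counters in $\mathbb N$ *enables* $\mathit{inc}_h$ always, $\mathit{dec}_h$ if $\nu(h)>0$, and $\mathit{ifz}_h$ if $\nu(h)=0$.

An *accepting path* is an infinite sequence $e_0,e_1,\dots$ of consecutive transitions that starts in the initial state and visits accepting states infinitely often. An *incrementing run* is an accepting path together with valuations $\nu_0,\nu_1,\dots$ such that $\nu_r$ enables $e_r$ and $\nu_{r+1}\ge\nu_r+\mathrm{eff}(e_r)$ for all $r$. The run is *exact* if $\nu_0=0$ and all these inequalities are equalities.

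**Proposition 3 ([7, Theorem 2.9]; see also [2, 13]).** Deciding whether a counter automaton has an exact run is $\Sigma^1_1$-complete. Deciding whether it has an incrementing run is $\Pi^0_1$-complete.

In [7], errors may occur both before and after an instruction. Our $\nu_r$ is the valuation at the moment when $e_r$ is executed.

Given $\mathcal A$, we use its transitions as proposition letters. We write $\#$ for the disjunction of all of them, and $\mathit{inc}_h$, $\mathit{dec}_h$, $\mathit{ifz}_h$ for the disjunctions of those with the given instruction. The formula $\phi_{\mathcal A}$ states that:

1. $\tau_{i+1}=\tau_i+1$ for all $i$, which is written $\mathsf G\,x_1.\mathsf X\,x_2.(x_2=x_1+1)$ in TPTL and $\mathsf G\,\mathsf X_{[1,1]}\top$ in MTL;
2. each position carries at most one transition, and the transitions that occur form an accepting path.

Item 2 is expressible in LTL. Here and below, we use the fact that every first-order property of $\omega$-words can be effectively translated into future-only LTL [9].

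In a model of $\phi_{\mathcal A}$, we denote by $s_0<s_1<\cdots$ the positions satisfying $\#$, and by $e_r$ the transition at $s_r$. Since all constraints are translation invariant, we may assume that $\tau_i=i$.

### 3.2 The encoding for TPTL[R]

Fix a translation-invariant relation $R\subseteq\mathbb Z^k$ that is not standard. We first split its arguments into an early group of fixed shape and a late group, so that any two placements of the early group can be told apart arbitrarily late. The first step of the proof is the usual description of recognisable subsets of $\mathbb N^{k-1}$ (cf. [3, Theorem 2.5]).

**Lemma 4 (Separation).** Up to a reordering of the arguments of $R$, there are $1\le j<k$ and integers $0=c_1\le\dots\le c_j$ with the following property. Write $R[u;\bar t\,]$ for $R(u+c_1,\dots,u+c_j,t_{j+1},\dots,t_k)$. For all integers $u\ne v$ and $N$, there are $N\le t_{j+1}\le\dots\le t_k$ such that exactly one of $R[u;\bar t\,]$ and $R[v;\bar t\,]$ holds.

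*Proof.* For each ordering of the arguments, consider the tuples of $R$ that are non-decreasing in that ordering, and let $G\subseteq\mathbb N^{k-1}$ be the set of their vectors of consecutive differences. By translation invariance, these sets determine $R$. Call a set of vectors *periodic in coordinate $i$* if there are a threshold $M$ and a period $\lambda\ge1$ such that adding $\lambda$ to coordinate $i$ does not affect membership whenever that coordinate is at least $M$. Finitely many periodicity conditions always have a common threshold and period.

Suppose that each $G$ is periodic in every coordinate. Then membership in $G$ depends only on which differences are below $M$, on the values of those, and on the residues modulo $\lambda$ of the others. These conditions, and the ordering itself, are expressible by difference bounds and congruences. Thus $R$ is standard, a contradiction.

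Hence we can fix an ordering and a least $j$ such that $G$ is not periodic in coordinate $j$. By minimality, there are only finitely many distinct sections $G_d=\{z\mid(d,z)\in G\}$ with $d\in\mathbb N^{j-1}$. If all of them were periodic in their first coordinate, $G$ would be periodic in coordinate $j$. So some $G_d$ is not. Let $0=c_1\le\dots\le c_j$ have consecutive differences $d$.

Let now $u<v$ and $N$ be given. Since $v-u$ is not a period of $G_d$ for any threshold, there is a vector $(n,z)$ with $n\ge N-v-c_j$ such that exactly one of $(n,z)$ and $(n+v-u,z)$ is in $G_d$. Take $t_{j+1}=v+c_j+n$, and let $t_{j+1},\dots,t_k$ have consecutive differences $z$. ∎

Let $c=c_j$. We say that a formula holds *for $u$* if it holds when $x_i$ is set to $u+c_i$ for all $i\le j$. Define

$$\mathit{bind}\,\psi \;:=\; x_1.\mathsf X^{c_2-c_1}x_2.\cdots\mathsf X^{c_j-c_{j-1}}x_j.\psi .$$

In a model of $\phi_{\mathcal A}$, this formula holds at position $u$ if and only if $\psi$ holds for $u$ at position $u+c$. The counter value $u$ will be represented, throughout the run, by this one binding.

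The late arguments of $R$ are located by letters $\mathit{mark}_{j+2},\dots,\mathit{mark}_k$. Define

$$\theta_k:=x_k.R(x_1,\dots,x_k),\qquad \theta_i:=x_i.\big(\neg \mathit{mark}_{i+1}\,\mathsf U\,(\mathit{mark}_{i+1}\land\theta_{i+1})\big)\quad(j<i<k).$$

Let $\theta=\theta_{j+1}$, and obtain $\theta'$ from $\theta$ by replacing each $\mathit{mark}_i$ with $\mathsf X\,\mathit{mark}_i$.

For each counter $h$ we use two more letters, $\mathit{yes}_h$ and $\mathit{no}_h$. The set $C_h(r)$ of *candidates* for $h$ at step $r$ consists of those $u\in\mathbb N$ such that, strictly between $s_r$ and $s_{r+1}$, the formula $\theta$ holds for $u$ at every $\mathit{yes}_h$ position and fails for $u$ at every $\mathit{no}_h$ position. Define

$$\begin{aligned}
\mathit{cand}_h &:= \mathsf X\Big(\big((\mathit{yes}_h\to\theta)\land(\mathit{no}_h\to\neg\theta)\big)\,\mathsf U\,\#\Big),\\
\mathit{cand}'_h &:= \big((\mathsf X\,\mathit{yes}_h\to\theta')\land(\mathsf X\,\mathit{no}_h\to\neg\theta')\big)\,\mathsf U\,\mathsf X\#,\\
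\mathit{next}\,\psi &:= \mathsf X\big(\neg\#\;\mathsf U\,(\#\land\psi)\big).
\end{aligned}$$

The next lemma shows that a single binding can test two consecutive values.

**Lemma 5.** Let $u\in\mathbb N$. At position $s_r$ of a model of $\phi_{\mathcal A}$, the formula $\mathit{cand}_h$ holds for $u$ if and only if $u\in C_h(r)$, and $\mathit{cand}'_h$ holds for $u$ if and only if $u+1\in C_h(r)$.

*Proof.* The first claim restates the definition. For the second, take a position $s\ge1$. Let $t_{j+1}=s$, and let $t_{i+1}$ be the first $\mathit{mark}_{i+1}$ position at or after $t_i$. If some $t_i$ does not exist, then $\theta$ fails at $s$ and $\theta'$ fails at $s-1$. Otherwise, $\theta'$ holds for $u$ at $s-1$ if and only if $R[u;t_{j+1}-1,\dots,t_k-1]$. By translation invariance this is equivalent to $R[u+1;\bar t\,]$, that is, to $\theta$ holding for $u+1$ at $s$. It remains to apply this to each $s$ with $s_r<s<s_{r+1}$. ∎

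Let $\mathit{keep}_h:=\#\land\neg\mathit{inc}_h\land\neg\mathit{dec}_h$. The formula $\Phi_{\mathcal A}$ is the conjunction of $\phi_{\mathcal A}$, of an LTL formula stating that $s_0=c$, and of the following two formulae for each counter $h$:

$$\mathit{bind}\,\big(\mathit{cand}_h\land\mathsf G(\mathit{dec}_h\to\neg \mathit{cand}_h)\big),\tag{1}$$

$$\mathsf G\,\mathit{bind}\,\mathsf G\left(\begin{aligned}&(\mathit{inc}_h\land \mathit{cand}_h\to \mathit{next}\,\mathit{cand}'_h)\\ {}\land{}&(\mathit{dec}_h\land \mathit{cand}'_h\to \mathit{next}\,\mathit{cand}_h)\\ {}\land{}&(\mathit{keep}_h\land \mathit{cand}_h\to \mathit{next}\,\mathit{cand}_h)\\ {}\land{}&(\mathit{ifz}_h\to\neg \mathit{cand}'_h)\end{aligned}\right).\tag{2}$$

Formula (2) imposes its four clauses at $s_r$ for exactly those $u\in\mathbb N$ with $u+c\le s_r$.

Only the variables $x_1,\dots,x_k$ occur in $\Phi_{\mathcal A}$. If $k=2$, then $x_2$ is used only at the position where it is bound, so $\Phi_{\mathcal A}$ is a *one-clock* formula. The construction uses a finite amount of information about $R$, and is thus computable even if $R$ is not.

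### 3.3 The encoding for MTL[D]

The previous encoding keeps each binding alive forever, under nested temporal operators. This is impossible in MTL. We therefore store a counter as the length of an interval, and we need a way to copy lengths.

Fix a set $D$ that is not ultimately periodic, and let $w(0)w(1)\cdots$ be its characteristic word. For $0\le n<g$, define

$$\mathrm{lcp}(n,g)=\min\{i\in\mathbb N\mid w(n+i)\ne w(g+i)\},\qquad f(g)=\max_{0\le n<g}\mathrm{lcp}(n,g).$$

The minimum exists, as otherwise $w$ would have period $g-n$ from position $n$ on. In text algorithms, $f$ is known as the *longest previous factor* function [5].

**Lemma 6.** For every $\ell\in\mathbb N$ there is $g\ge1$ with $f(g)=\ell$.

*Proof.* As in the theorem of Morse and Hedlund [12], there is a word $z$ of length $\ell$ such that both $z0$ and $z1$ occur in $w$. Otherwise, each of the finitely many factors of length $\ell$ would determine the next letter, and $w$ would be ultimately periodic.

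Let $n<g$ be the starting positions of the first occurrences of these two words, in increasing order. Then $\mathrm{lcp}(n,g)=\ell$. The factor of length $\ell+1$ at $g$ has no earlier occurrence, so $f(g)\le\ell$. ∎

Each counter $h$ has its own copies of the letters $\alpha$, $\beta$, $\mathit{in}$, $\mathit{out}$, $\mathit{gap}$, $\mathit{wit}$, and $\mathit{ref}$. We omit the subscript $h$.

**Definition 7 (Track).** A model of $\phi_{\mathcal A}$ has a *track* for $h$ if there are positions $0=a_0<b_0<a_1<b_1<\cdots$, with $v_m:=b_m-a_m-2\ge0$, that satisfy the conditions below. Here $\Delta_m$ is the effect on $h$ of the transition at $a_m$, or $0$ if there is none.

1. The letter $\alpha$ holds exactly at the positions $a_m$, and $\beta$ exactly at the positions $b_m$.
2. Transitions with an instruction on $h$ occur only at positions $a_m$. If $a_m$ satisfies $\mathit{ifz}_h$ then $v_m=0$, and if it satisfies $\mathit{dec}_h$ then $v_m>0$.
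3. The letter $\mathit{in}$ holds exactly on the intervals $[a_m,b_m-2]$, the letter $\mathit{out}$ exactly on the intervals $[a_m+2-\Delta_m,b_m]$, and $\mathit{gap}$ exactly on the intervals $[b_m,a_{m+1})$.
4. The letter $\mathit{wit}$ holds exactly once in each interval $[b_m,a_{m+1})$, and nowhere else.

We call $[a_m,b_m]$ the $m$-th *segment* of the track and $v_m$ its *value*.

Having a track is a first-order property, hence expressible in LTL. The $m$-th $\mathit{in}$ interval has $v_m+1$ positions, and the $m$-th $\mathit{out}$ interval has $v_m+\Delta_m+1$. What LTL cannot do is compare an $\mathit{out}$ interval with the next $\mathit{in}$ interval. To this end, define

$$\begin{aligned}
\mathit{bit}(\chi)&:=\neg\chi\;\mathsf U_D\,\chi,\\
\mathit{diff}(\chi)&:=\big(\neg\mathsf X\beta\;\mathsf U_D\,(\chi\land\neg \mathit{ref})\big)\lor\big(\neg\mathsf X\beta\;\mathsf U_{\overline D}\,(\chi\land \mathit{ref})\big),\\
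\mathit{back}&:=\big(\neg\alpha\;\mathsf S_D\,(\mathit{out}\land\neg \mathit{bit}(\alpha))\big)\lor\big(\neg\alpha\;\mathsf S_{\overline D}\,(\mathit{out}\land \mathit{bit}(\alpha))\big),
\end{aligned}$$

and consider the following formulae, of which only the last uses past operators:

$$\mathsf G\big(\mathit{out}\land\mathsf X\,\mathit{out}\to\mathsf X(\mathit{bit}(\mathit{wit})\leftrightarrow \mathit{bit}(\alpha))\big),\tag{3}$$

$$\mathsf G\big(\beta\to\neg \mathit{diff}(\mathit{in})\big),\tag{4}$$

$$\mathsf G\big(\mathit{gap}\to\mathsf X\,\mathit{diff}(\mathit{in})\big),\tag{5}$$

$$\mathsf G\big(\beta\to \mathit{gap}\;\mathsf U\,(\mathit{gap}\land\mathsf X\neg \mathit{diff}(\mathit{in}\land\mathsf X\,\mathit{in}))\big),\tag{6}$$

$$\mathsf G\big(\mathit{gap}\to \mathit{back}\big).\tag{7}$$

**Lemma 8.** Consider a model of $\phi_{\mathcal A}$ with a track for $h$. Let $g_m=a_{m+1}-b_m$, and let $b_m+n_m$ be the $\mathit{wit}$ position in $[b_m,a_{m+1})$. Then:

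- (3) holds if and only if $\mathrm{lcp}(n_m,g_m)\ge v_m+\Delta_m$ for all $m$;
- (4) holds if and only if $\mathit{ref}$ has truth value $w(g_m+i)$ at $a_{m+1}+i$, for all $m$ and all $0\le i\le v_{m+1}$;
- given (4), formula (5) holds if and only if $f(g_m)\le v_{m+1}$ for all $m$;
- given (4), formula (6) holds if and only if $f(g_m)\ge v_{m+1}$ for all $m$;
- (7) holds if and only if $f(g_m)\le v_m+\Delta_m$ for all $m$.

*Proof.* Fix $m$, and write $b=b_m$, $a=a_{m+1}$, $g=a-b$, $\ell=v_m+\Delta_m$, and $\ell'=v_{m+1}$. Note that $\ell\ge0$ by Item 2 of Definition 7.

*Before the gap.* The $m$-th $\mathit{out}$ interval is $[b-\ell,b]$. It is contained in $(a_m,b]$, so distinct $\mathit{out}$ intervals are not adjacent. From position $b-i$, with $0\le i\le\ell$, the next $\alpha$ is at distance $g+i$ and the next $\mathit{wit}$ is at distance $n_m+i$. Hence $\mathit{bit}(\alpha)$ and $\mathit{bit}(\mathit{wit})$ have truth values $w(g+i)$ and $w(n_m+i)$ there. Formula (3) equates them for $0\le i<\ell$, which gives the first claim.

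At position $b+n$, with $0\le n<g$, the operators in $\mathit{back}$ reach back as far as $a_m$. Their possible witnesses are therefore the positions $b-i$ with $0\le i\le\ell$, at distance $n+i$. So $\mathit{back}$ holds if and only if $w(n+i)\ne w(g+i)$ for some $i\le\ell$, that is, $\mathrm{lcp}(n,g)\le\ell$. This gives the last claim.

*After the gap.* At position $a-n$, with $0\le n\le g$, the operators in $\mathit{diff}$ reach as far as $b_{m+1}-1$. The $\mathit{in}$ positions in this range are the positions $a+i$ with $0\le i\le\ell'$, at distance $n+i$. So $\mathit{diff}(\mathit{in})$ holds at $a-n$ if and only if, for some $i\le\ell'$, the truth value of $\mathit{ref}$ at $a+i$ differs from $w(n+i)$. The same is true of $\mathit{diff}(\mathit{in}\land\mathsf X\,\mathit{in})$, with $i<\ell'$.

The case $n=g$ gives the second claim. The successors of the $\mathit{gap}$ positions in $[b,a)$ are the positions $a-n$ with $0\le n<g$. Given (4), formula (5) thus says that $\mathrm{lcp}(n,g)\le\ell'$ for all such $n$, and (6) says that $\mathrm{lcp}(n,g)\ge\ell'$ for some such $n$. ∎

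The MTL[$D$] formula $\Psi_{\mathcal A}$ is the conjunction of $\phi_{\mathcal A}$ and, for each counter, of the statement that it has a track and of (3)–(5). The MTL+P[$D$] formula $\Psi^=_{\mathcal A}$ adds, for each counter, (6), (7), and $\mathsf X\mathsf X\beta$, which states that $v_0=0$.

## 4 Soundness and Completeness

### 4.1 Soundness

We first extract runs from models. For TPTL[$R$], a set $C_h(r)$ may contain several candidates. This is harmless, since the true value is always among them.

**Lemma 9.** If $\Phi_{\mathcal A}$ is satisfiable, then $\mathcal A$ has an exact run.

*Proof.* Take a model, and let $\nu_r=\sum_{i<r}\mathrm{eff}(e_i)$. We show by induction that $\nu_r(h)\in C_h(r)$ for all $h$, so that in particular $\nu_r\ge0$, and that $\nu_r$ enables $e_r$. Lemma 5 is used throughout.

Since $s_0=c$, formula (1) gives $0\in C_h(0)$. Assume $v=\nu_r(h)\in C_h(r)$. As $v\le r$ and $s_r\ge c+r$, the clauses of (2) hold at $s_r$ for all $u\le v$.

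- If $e_r$ carries $\mathit{inc}_h$, the first clause for $u=v$ gives $v+1\in C_h(r+1)$.
- If $e_r$ carries $\mathit{dec}_h$, then $0\notin C_h(r)$ by (1), so $v>0$. The second clause for $u=v-1$ gives $v-1\in C_h(r+1)$.
- Otherwise, the third clause for $u=v$ gives $v\in C_h(r+1)$. If moreover $e_r$ carries $\mathit{ifz}_h$, then $v=0$, or else the fourth clause would fail for $u=v-1$. ∎

**Lemma 10.** If $\Psi_{\mathcal A}$ is satisfiable, then $\mathcal A$ has an incrementing run. If $\Psi^=_{\mathcal A}$ is satisfiable, then $\mathcal A$ has an exact run.

*Proof.* By Lemma 8, every track in a model of $\Psi_{\mathcal A}$ satisfies

$$v_m+\Delta_m\le\mathrm{lcp}(n_m,g_m)\le f(g_m)\le v_{m+1}.$$

Let $\nu_r(h)$ be the value of the first segment of the track for $h$ that starts at or after $s_r$. Then $\nu_r$ enables $e_r$ by Item 2 of Definition 7. The numbers $\Delta_m$ of the segments starting in $[s_r,s_{r+1})$ add up to the effect of $e_r$ on $h$. Summing the inequalities over these segments gives $\nu_{r+1}\ge\nu_r+\mathrm{eff}(e_r)$.

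In a model of $\Psi^=_{\mathcal A}$, we also have $v_{m+1}\le f(g_m)\le v_m+\Delta_m$, so all these inequalities are equalities. Since $v_0=0$ and no transition occurs before $s_0$, we get $\nu_0=0$. ∎

### 4.2 Completeness

We now build models from runs. This is where Lemmas 4 and 6 are needed.

**Lemma 11.** If $\mathcal A$ has an exact run, then $\Phi_{\mathcal A}$ is satisfiable.

*Proof.* Let $(e_r,\nu_r)_{r\ge0}$ be the run. Set $\tau_i=i$ and $s_0=c$, and label the positions from left to right.

Given $s_r$, put $e_r$ there. Then go through all pairs $(h,u)$ with $0\le u\le s_r+1$ and $u\ne\nu_r(h)$. For each pair, Lemma 4 provides a tuple $\bar t$ that separates $u$ from $\nu_r(h)$ and lies beyond all positions labelled so far. Put $\mathit{mark}_i$ at $t_i$ for each $i\ge j+2$. At $t_{j+1}$, put $\mathit{yes}_h$ if $R[\nu_r(h);\bar t\,]$ holds, and $\mathit{no}_h$ otherwise. When all pairs have been handled, choose $s_{r+1}$ beyond all labelled positions.

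The intervals $[t_{j+1},t_k]$ are pairwise disjoint, so $\theta$, evaluated at $t_{j+1}$, binds exactly the tuple $\bar t$. Since $\nu_r(h)\le r\le s_r$, it follows that

$$C_h(r)\cap[0,s_r+1]=\{\nu_r(h)\}.$$

The formulae (1) and (2) impose their conditions at $s_r$ only for values $u\le s_r$. For such $u$, Lemma 5 shows that $\mathit{cand}_h$ holds at $s_r$ exactly when $u=\nu_r(h)$, and $\mathit{cand}'_h$ exactly when $u+1=\nu_r(h)$. Hence (1) and the fourth clause of (2) hold, because $\nu_0=0$ and $\nu_r$ enables $e_r$. Whenever the premise of one of the other clauses holds, its conclusion says that $\nu_{r+1}(h)\in C_h(r+1)$, which is true. ∎

**Lemma 12.** If $\mathcal A$ has an incrementing run, then $\Psi_{\mathcal A}$ is satisfiable. If $\mathcal A$ has an exact run, then $\Psi^=_{\mathcal A}$ is satisfiable.

*Proof.* Let $(e_r,\nu_r)_{r\ge0}$ be the run, and set $\tau_i=i$. Start the track of each counter $h$ with a segment of value $\nu_0(h)$. To *extend with $v$* a track whose last segment ends at $b_m$, choose $g$ with $f(g)=v$ by Lemma 6, and set $a_{m+1}=b_m+g$ and $b_{m+1}=a_{m+1}+v+2$.

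For $r=0,1,\dots$, let $h$ be the counter of $e_r$ and proceed as follows.

1. If $r>0$, extend the track of $h$ with $\nu_r(h)$ until its last segment starts after $s_{r-1}$.
2. Let $s_r$ be the start of the last segment of that track, and put $e_r$ there.
3. Extend the track of every counter $h'$ once, with $\nu_{r+1}(h')$.

At the beginning of round $r$, the last segments have the values $\nu_r$, and none of them carries an instruction on its own counter. Therefore every track is infinite, satisfies Item 2 of Definition 7, and has $f(g_m)=v_{m+1}\ge v_m+\Delta_m$ for all $m$, with equality if the run is exact.

Place $\alpha$, $\beta$, $\mathit{in}$, $\mathit{out}$, and $\mathit{gap}$ as in Definition 7. Place $\mathit{wit}$ so that $\mathrm{lcp}(n_m,g_m)=f(g_m)$, and $\mathit{ref}$ as in the second claim of Lemma 8. By that lemma, (3)–(5) hold. If the run is exact, then (6) and (7) hold as well, and $v_0=0$. ∎

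### 4.3 The dichotomies

**Theorem 13 (TPTL).** For every translation-invariant $R\subseteq\mathbb Z^k$, the following are equivalent:

1. $R$ is standard;
2. TPTL[$R$] has a temporal shift operator;
3. satisfiability for TPTL[$R$] is in EXPSPACE;
4. satisfiability for TPTL[$R$] is decidable.

If they fail, satisfiability is $\Sigma^1_1$-hard, already for formulae with $k$ variables, and for one-clock formulae if $k=2$.

*Proof.* Let $R$ be standard. Replacing $R$ by its definition is a linear translation into TPTL, which gives Items 3 and 4 by [2].

Item 2 is given by the operator of [2, 10], which we recall. Rename variables so that $x$ is not bound inside $\psi$. Replace $x$ by $x-\delta$ in each constraint, absorb $\delta$ into the constant, and reduce the constants of congruences modulo their moduli. Every other variable $y$ is bound to a timestamp that is at least the current one. So $x\le y+c$ with $c\ge0$ can be replaced by $\top$, and $y\le x+c$ with $c<0$ by $\bot$. Only finitely many formulae result.

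Let now $R$ be non-standard. Lemmas 9 and 11 and Proposition 3 give $\Sigma^1_1$-hardness, so Items 3 and 4 fail. It remains to refute Item 2. Suppose that a temporal shift operator exists.

By unfolding $\mathsf U$, distributing freeze quantifiers over Boolean connectives, and merging adjacent freeze quantifiers, every closed formula $\phi$ can be written as a Boolean combination of letters and of closed formulae $x.\mathsf X\chi$. (A constraint on a single variable is constant, by translation invariance.) Fix such a form for each $\phi$. Let $\partial_\delta\phi$ result from replacing those letters by $\bot$ and each $x.\mathsf X\chi$ by $x.\chi^\delta$. If $\sigma_i=\emptyset$ and $\tau_{i+1}-\tau_i=\delta$, then $\phi$ holds at $i$ if and only if $\partial_\delta\phi$ holds at $i+1$. For each $\phi$, there are finitely many formulae $\partial_\delta\phi$.

With the notation of Lemma 4, let

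$$\phi=x_1.\mathsf X\cdots\mathsf X\,x_j.\mathsf X\,\mathsf X\,x_{j+1}.\mathsf X\cdots\mathsf X\,x_k.R(x_1,\dots,x_k),\qquad \phi'=\partial_{c_j-c_{j-1}}\cdots\partial_{c_2-c_1}\phi .$$

Choose distinct $u,v\in\mathbb N$ with $\partial_u\phi'=\partial_v\phi'$. Let $N=c_j+u+v$, and take $\bar t$ from Lemma 4. Let $\rho_u$ have empty states and timestamps

$$u+c_1,\ \dots,\ u+c_j,\ N,\ t_{j+1},\ \dots,\ t_k,\ t_k+1,\ t_k+2,\ \dots$$

and define $\rho_v$ in the same way, with $v$ in place of $u$ in the first $j$ timestamps.

Exactly one of $\rho_u$ and $\rho_v$ satisfies $\phi$. However, $\rho_u$ satisfies $\phi$ if and only if it satisfies $\partial_v\phi'$ at position $j$, and $\rho_v$ satisfies $\phi$ if and only if it satisfies $\partial_u\phi'$ at position $j$. These are the same closed future-only formula, and the two sequences coincide from position $j$ on, a contradiction. ∎

**Theorem 14 (MTL).** Let $D\subseteq\mathbb N$.

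1. If $D$ is ultimately periodic, then satisfiability is in EXPSPACE for MTL[$D$] and decidable for MTL+P[$D$].
2. Otherwise, it is $\Pi^0_1$-hard for MTL[$D$] and $\Sigma^1_1$-hard for MTL+P[$D$].

*Proof.* In the first case, the constraint $y-x\in E$ is standard for every subscript $E$. Rewriting $\phi_1\,\mathsf U_E\,\phi_2$ as $x.(\phi_1\,\mathsf U\,y.(y-x\in E\land\phi_2))$, and the other operators likewise, translates MTL[$D$] linearly into TPTL. It also translates MTL+P[$D$] into TPTL with past, which is decidable [1]. The second case follows from Lemmas 10 and 12 and Proposition 3. ∎

In all the models built above, time advances by one unit per state. The lower bounds therefore also hold over strictly monotonic time, and over untimed words where delays count positions. For computable $R$ and $D$, satisfiability is in $\Sigma^1_1$, so the two $\Sigma^1_1$ bounds are tight.

Finally, we observe that Theorem 13 needs both translation invariance and unbounded operators. Recall that in TPTL$_b$+P [6, 10] each temporal operator carries a bound on the time that it can span, and that the bound must be finite unless the operands are closed.

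**Proposition 15.**

1. TPTL extended with the unary constraint "$x$ is a factorial" is decidable.
2. For every translation-invariant $R$, each closed formula of TPTL$_b$+P extended with $R$ is equivalent to a TPTL$_b$+P formula. The extension is decidable if $R$ is computable.

*Proof.* For Item 1, write a timed state sequence as an $\omega$-word of states and clock ticks, with $\tau_i$ ticks before the $i$-th state, and colour the $n$-th tick if $n$ is a factorial. Difference bounds and congruences count the ticks between two positions, and the new constraint inspects the latest tick. So a formula translates into a monadic second-order sentence, which defines an $\omega$-regular set of arbitrarily coloured words with infinitely many states and ticks. Erasing the states gives, effectively, an $\omega$-regular set of colourings. The formula is satisfiable if and only if this set contains the factorial colouring, which is decidable by [8].

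For Item 2, let $W$ be the sum of the finite bounds in the formula. Every temporal operator between an atom $R(\bar x)$ and the outermost quantifier binding one of its variables has an open operand, and hence a finite bound. So only tuples whose entries differ by at most $W$ are relevant. Up to translation there are finitely many such tuples. Thus $R$ can be replaced by a Boolean combination of difference bounds, which can be computed if $R$ is computable. Decidability then follows from [6]. ∎

## 5 Conclusions

Among translation-invariant constraints, the temporal shift operator of [10] characterises the decidable extensions of discrete-time TPTL, and none of these is more expressive than TPTL itself. Every other extension is $\Sigma^1_1$-hard. For sets of delays, the boundary of decidability is the same in future-only MTL. For instance, the primes, the powers of two, the Thue–Morse set, and $\{\lfloor n\sqrt2\rfloor\mid n\in\mathbb N\}$ all make MTL[$D$] undecidable.

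Two questions on MTL remain open. Without past operators, our copying mechanism allows lengths to grow, and we do not know whether MTL[$D$] is $\Sigma^1_1$-hard for every $D$ that is not ultimately periodic. The mechanism also uses both $\mathsf U_D$ and $\mathsf U_{\overline D}$, and we do not know whether $\mathsf U_D$ alone always suffices for undecidability.
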